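\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Lin}{{\mathcal L}}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\bd}{{\rm bd}\,}
\newcommand{\med}{{\rm med}}
\newcommand{\lk}{{\rm lk}}
\newcommand{\diam}{{\rm diam}\,}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\bi}{{\mathbf i}}
\newcommand{\one}{{\mathbf 1}}

\title[On Lipschitz constraint systems approximated by regular fans]
{On Lipschitz constraint systems approximated by regular fans:
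solution sets that are nowhere manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
This paper deals with systems $f(x)=y$ of $m$ Lipschitz equations in $n$
unknowns, whose derivatives lie in a compact convex set of surjective linear
mappings. Such a set generates a fan, which is a strict prederivative of $f$
and yields a global error bound. The question addressed is whether the
geometric part of Lyusternik's theorem holds for these systems, at least
generically. If $n-m\le 2$, every solution set is homeomorphic to
$\R^{n-m}$. For $n-m=3$ and a suitable large $m$, a system is constructed
whose solution set, for every right-hand side, fails to be a topological
manifold near each of its points. Moreover, no perturbation of it with small
Lipschitz constant has any solution set that is a manifold. In the same
dimensions, the sets of right-hand sides with a non-manifold solution set are
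shown to be exactly the $F_\sigma$ sets.
\end{abstract}

\maketitle

\section{Introduction} \label{Sect1}

A constraint qualification is expected to render two services. It should
allow one to estimate the distance from feasibility by a residual, and it
should tell what the feasible region looks like. For smooth equations,
surjectivity of the derivative does both: by Lyusternik's theorem an error
bound holds, and the solution set is a manifold. Even when the qualification
is violated, Sard's theorem restores it for almost every right-hand side,
provided that the data are smooth enough (see \cite{SpiRoc79} for the use of
this fact in optimization). One is thus accustomed to regard singular feasible
regions as accidents, which a small change of the data removes.

The purpose of the present paper is to test this view on nonsmooth systems.
The problem considered is
$$
  \hbox{find $x\in\R^n$ such that } f(x)=y, \leqno ({\rm E}_y)
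$$
where $f:\R^n\longrightarrow\R^m$ is Lipschitz and its derivatives belong to
a compact convex set $\G$ of surjective linear mappings. Then the fan
$H(x)=\{\Lambda x:\Lambda\in\G\}$ is a strict prederivative of $f$ in the
sense of Ioffe \cite{Ioff81}. Locally, this is the usual maximal rank
condition on Clarke's generalized Jacobian. The motivation comes from the
analysis of set-inclusive constraint systems by Uderzo \cite{Uder18}.

\begin{example}[Systems with a direction of increase]
In \cite{Uder18}, the solution set of an inclusion $F(x)\subseteq C$, with $C$
a closed convex cone, is studied by means of fans. A central condition there
is that $H(u)+\eta\Uball\subseteq C$ for some $u$ and some $\eta>0$. Suppose
that it holds, that $H$ has a bounded generator and that
$F(x')\subseteq F(x)+H(x'-x)$ for all $x,x'$. Then the solution set is
invariant under addition of a cone having $u$ in its interior. Hence, unless
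it is empty or the whole space, it is a Lipschitz epigraph.
\end{example}

As pointed out in \cite{Uder18}, that approach does not reach equality
systems, where $C=\{0\}$ and no direction of increase exists. The surjectivity
of the generators, also employed in \cite{Uder18}, still makes sense for them,
and its metric consequences are well understood. It implies invertibility if
$n=m$ (Clarke \cite{Clar76}), openness (Pourciau \cite{Pour77}) and the
existence of continuous selections of solutions (Arutyunov, Izmailov and
Zhukovskiy \cite{ArIzZh20}). If all elements of $\G$ are invertible on a common
$m$-dimensional subspace, the solution sets are Lipschitz manifolds (see
\cite{DJRS14}), but such a subspace need not exist \cite{BarFab21,Izma10}.
Kondo \cite{Kond18} showed that Lipschitz mappings of maximal rank between
compact manifolds can be approximated by smooth fibrations.

These facts suggest that the solution set of $({\rm E}_y)$ should be a
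manifold at least for typical $y$, or near its typical points, or after a small
perturbation of $f$. It is shown below that no such qualifier is needed when
$n-m\le 2$, and that all three statements are false when $n-m=3$ and $m$ is a
suitable large integer. The main result, Theorem \ref{thm:main}, provides a
system, with a finitely generated fan, for which no solution set has a single
locally Euclidean point. Furthermore, no solution set of any mapping close to
$f$ in the Lipschitz seminorm is a manifold. Theorem \ref{thm:Fsigma} then
determines all the possible sets of exceptional right-hand sides in these
dimensions. No claim is made for $n-m\ge 4$, nor about the least possible $m$.

The topological mechanism is that of Bing's dogbone space \cite{Bing57}:
nested chains of linked solid tori force several discs to share a point (see
also \cite{Dave86}). Self-similar realizations of such spaces inside Euclidean
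spaces are due to Semmes \cite{Semm96}. Two further difficulties arise here.
The singular space must be cut out by equations for which every convex
combination of derivatives, taken at unrelated points and scales, is
surjective. Besides, this must happen for all right-hand sides at once. Both
are overcome by linking small pieces along straight segments, through folds
whose Lipschitz constants depend neither on the size of the pieces nor on their
number.

The paper is organized as follows. Section \ref{Sect2} collects the analytic
and topological tools and settles the case $n-m\le 2$. Section \ref{Sect3}
contains the construction of a singularity that survives perturbations. In
Section \ref{Sect4} the results on perturbed constraint systems are derived
from it.

\section{Analysis tools} \label{Sect2}

The Euclidean norm is denoted by $|\cdot|$ and the maximum norm by
$|\cdot|_\infty$. The symbols $\ball{x}{r}$ and $\ball{A}{r}$ stand for a
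closed ball and for the closed $r$-enlargement of a set $A$, and
$\Uball=\ball{0}{1}$. By $\Lin(\R^n;\R^m)$ the space of linear mappings is
meant, with the operator norm. The middle one of three reals is written
$\med\{\cdot,\cdot,\cdot\}$. Notice that, almost everywhere, the derivative of
the median of three Lipschitz functions is the derivative of one of them.
Inequalities involving derivatives are understood almost everywhere. Manifold
always means topological manifold without boundary, and $\lk$ denotes the
linking number.

\subsection{Regular fans}

\begin{definition}
A nonempty compact convex set $\G\subseteq\Lin(\R^n;\R^m)$ is called
{\it regular} if all its elements are onto. A Lipschitz mapping
$f:\R^n\longrightarrow\R^m$ is called a {\it $\G$-mapping} if $Df(x)\in\G$
almost everywhere.
\end{definition}

\begin{remark} \label{rem:basic}
(i) If $\G$ is regular, so is $\ball{\G}{\delta}$ for small $\delta>0$. Hence
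$\G$ lies in the interior of a regular polytope.

(ii) Mollifications of a $\G$-mapping are $\G$-mappings. It follows that
uniform limits of $\G$-mappings are $\G$-mappings, and that
\begin{equation} \label{eq:mean}
  f(x')-f(x)\in\{\Lambda(x'-x):\Lambda\in\G\},\quad\forall x,x'\in\R^n.
\end{equation}
Thus the fan generated by $\G$ is a strict prederivative of $f$ at every point.
\end{remark}

In this section $\G$ is regular and $\ell=\max_{\Lambda\in\G}\|\Lambda\|$. The
next statement is a variant of the selection theorem in \cite{ArIzZh20}.

\begin{proposition}[Continuous error bound] \label{pro:retr}
There is $\kappa>0$, depending only on $\G$, such that for every $\G$-mapping
$f$ and every $y\in\R^m$ there is a continuous mapping
${\mathcal R}:\R^n\longrightarrow f^{-1}(y)$ with
$|{\mathcal R}(x)-x|\le\kappa|f(x)-y|$ for all $x$.
\end{proposition}

\begin{proof}
One may assume $y=0$. Let $u(v)$ be the element of least norm in
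$\{\Lambda^\top v:\Lambda\in\G\}$. It depends continuously on $v\in\R^m$. One
has $c|v|\le|u(v)|\le\ell|v|$ for some $c>0$, and
$\langle v,\Lambda u(v)\rangle\ge|u(v)|^2$ for all $\Lambda\in\G$. Put
$A(x)=x-\ell^{-2}u(f(x))$. By (\ref{eq:mean}),
$$
  |f(A(x))|^2\le|f(x)|^2-\ell^{-2}|u(f(x))|^2\le(1-c^2\ell^{-2})|f(x)|^2 .
$$
Since $|A(x)-x|\le|f(x)|/\ell$, the iterates of $A$ converge locally uniformly
to a mapping as required.
\end{proof}

\begin{lemma}[Flattening and smoothing] \label{lem:flat}
Let $f$ be a $\G$-mapping and let $\delta>0$.

(i) There is $\vartheta\in(0,1)$ such that, for every $\Lambda\in\G$ and every
ball $\ball{\bar x}{r}$, some $\ball{\G}{\delta}$-mapping equals $f$ outside
the ball, equals $f(\bar x)+\Lambda(x-\bar x)$ on $\ball{\bar x}{\vartheta r}$,
and differs from $f$ by at most $2\ell r$.

(ii) Let $A\subseteq\R^n$ be closed and let $\omega$ be a positive function on
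$\R^n\setminus A$, locally bounded away from zero. Then some
$\ball{\G}{\delta}$-mapping equals $f$ on $A$ and, outside $A$, is smooth and
differs from $f$ by less than $\omega$.
\end{lemma}

\begin{proof}
(i) Take the convex combination of $f$ and the affine mapping, the latter with
weight $\med\{0,\log(|x-\bar x|/r)/\log\vartheta,1\}$. The gradient of the
weight contributes at most $2\ell/|\log\vartheta|$ to the derivative.

(ii) Take a smooth locally finite partition of unity $(\chi_j)$ on
$\R^n\setminus A$, with compact supports, and put $\tilde f=\sum_j\chi_jf_j$,
the $f_j$ being mollifications of $f$. If these are fine enough, then
$|\tilde f-f|<\min\{\omega,\dist{\cdot}{A}\}$ and
$\sum_j|\nabla\chi_j||f_j-f|\le\delta$. Extend $\tilde f$ by $f$ on $A$.
\end{proof}

\subsection{Elements of geometric topology}

The following classical facts will be needed.

\begin{remark} \label{rem:top}
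(i) Let $\Phi$ be a proper mapping of $\R^j$ onto a metric space $X$, whose
point inverses have the \v Cech cohomology of a point. If $j\le2$, then $X$ is
homeomorphic to $\R^j$; for $j=2$ this is Moore's theorem (see
\cite{Dave86}). For any $j$, the Vietoris--Begle theorem gives
$H^j_c(U)\cong H^j_c(\Phi^{-1}(U))\ne0$ for each nonempty open $U\subseteq X$.
So an open subset of $X$ which is a manifold has dimension $j$.

(ii) Every $3$-manifold can be triangulated \cite{Mois77}. By general position,
four mappings of a compact $2$-dimensional polyhedron into it can therefore be
approximated by mappings whose four images have no common point.

(iii) Let $T$ be a solid torus and let $A\subseteq\inte T$ be a link. If
$\bd T$ is not $\pi_1$-injective in $T\setminus A$, then by the loop theorem
some embedded meridian disc of $T$ misses $A$ (see \cite{Hemp76}).

(iv) Let $T_1,\dots,T_r\subseteq\R^3$ be disjoint solid tori with bicollared
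boundaries, let $W=\R^3\setminus\bigcup_i\inte T_i$, and let
$A_i\subseteq\inte T_i$ be links. If each $\bd T_i$ is $\pi_1$-injective both
in $W$ and in $T_i\setminus A_i$, then $W$ is $\pi_1$-injective in
$\R^3\setminus\bigcup_iA_i$. This follows from van Kampen's theorem, since the
factors of an amalgamated product embed in it.

(v) A proper cell-like mapping of $\R^3$ onto a $3$-manifold can be approximated
by homeomorphisms within any positive continuous tolerance (Armentrout,
Siebenmann; see \cite{Sieb72}).

(vi) By Bing's shrinking criterion (see \cite{Dave86}), a continuous surjection
$\Phi:A\longrightarrow B$ of compact metric spaces is a uniform limit of
homeomorphisms if and only if the following holds for every $\delta>0$: there is
a homeomorphism $\psi$ of $A$ such that $\Phi\circ\psi$ is at distance less than
$\delta$ from $\Phi$ and $\diam\psi(\Phi^{-1}(b))<\delta$ for all $b\in B$.
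\end{remark}

\subsection{What regularity guarantees}

A subset of $\R^n$ is called cellular if it is the intersection of a sequence
of $n$-cells, each contained in the interior of the preceding one. Such a set is
cell-like and has the \v Cech cohomology of a point. The next proof is the
standard flow argument of Ehresmann, applied to mollifications (compare
\cite{Kond18}).

\begin{proposition}[Resolution of the solution sets] \label{pro:resol}
For every $\G$-mapping $f$ there is a proper continuous surjection
$\Phi:\R^{n-m}\times\R^m\longrightarrow\R^n$, with cellular point inverses, such
that $f(\Phi(\xi,y))=y$. In particular, if $n-m\le2$, every set $f^{-1}(y)$ is
homeomorphic to $\R^{n-m}$.
\end{proposition}

\begin{proof}
Let $(f_r)$ be a smooth family of smooth $\G$-mappings, and let $\dagger$ denote
the pseudoinverse. Then $f_r(x(r))$ is constant along the solutions of
$x'=-Df_r(x)^\dagger\partial_rf_r(x)$.

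Let $f_r$ be the mollification of $f$ at scale $r\in(0,1]$. Then the vector
field is bounded by some $c>0$, so its flow gives diffeomorphisms $\Psi_r$ with
$\Psi_1={\rm id}$, $f_r\circ\Psi_r=f_1$ and $|\Psi_r-\Psi_{r'}|\le c|r-r'|$.
They converge uniformly to a proper mapping $\Psi_0$ with $f\circ\Psi_0=f_1$.
For every $x$, the cells $\Psi_r^{-1}(\ball{x}{2cr})$ are strictly nested and
their intersection is $\Psi_0^{-1}(x)$, which is thus nonempty and cellular.

For the affine homotopy from any $\Lambda\in\G$ to $f_1$, the vector field has
linear growth. It gives a diffeomorphism $\Psi$ with $f_1\circ\Psi=\Lambda$. In
suitable linear coordinates, $\Phi=\Psi_0\circ\Psi$ is as required. The last
assertion follows from Remark \ref{rem:top}(i).
\end{proof}

\section{A singularity that survives perturbations} \label{Sect3}

Henceforth the unknown is $x=(t,z)\in\R^3\times\R^m$, and $\Lambda_0(t,z)=z$.
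The whole section is devoted to the proof of the next result.

\begin{theorem}[Stable singularity] \label{thm:sing}
There exist an integer $m$, a regular polytope
$\G\subseteq\Lin(\R^{m+3};\R^m)$, a compact convex set $\G_0\subseteq\inte\G$
containing $\Lambda_0$, a $\G_0$-mapping $f_0$ equal to $\Lambda_0$ outside
$\Uball$, a Cantor set $\Gamma\subseteq\Uball$ and $\eta>0$ with the following
property. Suppose that:

(i) $f$ is a $\G$-mapping;

(ii) $h=f-f_0$ satisfies $|h(x')|\le\eta$ and $|h(x)-h(x')|\le\eta|x-x'|$ for
all $x\in\Uball$ and $x'\in\Gamma$.

\noindent Then $f^{-1}(0)\cap\inte\Uball$ is not a manifold.
\end{theorem}

Three parameters will be used, and are fixed in this order: a small $\epsilon$,
a much smaller similarity ratio $\rho$, and a large integer $L$. The constants
$\nu$, $r_0$, $a$, $q$, $K_0,\dots,K_4$ and $K$ do not depend on any of them.

\subsection{A graph and its translates}

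Fix $p_1,\dots,p_{13}\in\R^3$, no four of them coplanar, such that no two of the
triangles they span lie in parallel planes. Let $Y$ be the union of all the edges
$[p_i,p_j]$. A {\it triangle} will be a cycle of three edges of $Y$, with a fixed
orientation. Rotations of finite order are dense among all rotations. So one of
them, $O$, satisfies
\begin{equation} \label{eq:rot}
  \det(d,d',Od'')\ne0\quad\hbox{and}\quad\det(Od,Od',d'')\ne0
\end{equation}
whenever $d,d',d''$ are edge vectors of $Y$, with $d,d'$ belonging to distinct
edges. For $\nu,\rho>0$ and a triangle $\Delta$, put
$$
  N=\ball{Y}{\nu},\quad N_0=\ball{Y}{\nu/2},\quad
  T(\Delta)=\ball{\Delta}{\nu/2},\quad P_i=p_i+\rho\,ON.
$$
The number $\nu$ will be so small that each $T(\Delta)$ is a solid torus with
core $\Delta$, and that every vertex and every edge midpoint is farther than
$2\nu$ from the edges not containing it.

\begin{lemma} \label{lem:graph}
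There exist a finite set $E$, partitioned into sets $E_{ij}$ with $i<j$, vectors
$\sigma_e\in\R^3$ for $e\in E$, and $r_0,\nu>0$, such that:

(i) $ON\cap(ON+\sigma_e)=\varnothing$ for all $e$;

(ii) $\sum_{e\in E_{ij}}\lk(O\Delta,O\Delta'+\sigma_e)\ne0$ for all $i<j$ and all
triangles $\Delta\ne\Delta'$;

(iii) for small $\rho$, one can assign to each $e\in E_{ij}$ finitely many lines,
its {\rm axes}, which meet $P_i$ and are parallel to
$s_e=p_j-p_i-\rho\sigma_e$. Axes of different elements of $E$ are more than
$2r_0\rho$ apart. Every line parallel to $s_e$ that passes within $\nu\rho$ of
both $P_i$ and $P_j$ lies within $r_0\rho/2$ of an axis of $e$.
\end{lemma}

\begin{proof}
Two triangles in non-parallel planes can be linked by a translation: take a chord
of each in the direction common to the planes, and make the chords overlap
partially. For each ordered pair $\Delta\ne\Delta'$, choose in this way $\sigma$
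with $\lk(O\Delta,O\Delta'+\sigma)=\pm1$ and $OY\cap(OY+\sigma)=\varnothing$. If
these vectors are listed with multiplicities, the sums in (ii) are nonzero linear
forms in the multiplicities, and some choice of positive integers makes all of
them nonzero. Use such a list for each pair $i<j$. These properties persist under
small changes of the $\sigma_e$.

For $e\in E_{ij}$ put $d_e=p_j-p_i$, and call $(x,x')\in OY\times OY$ a crossing
of $e$ if $x'+\sigma_e-x\in\R d_e$. For generic $\sigma_e$ there are finitely many
crossings, and $x,x'$ are interior to distinct edges. As $\sigma_e$ varies, $x$
and $x'$ move independently along these edges. By (\ref{eq:rot}), a further small
change ensures the following, for all crossings $(x,x')$ of $e$ and
$(\tilde x,\tilde x')$ of $\tilde e\ne e$. If $d_e=d_{\tilde e}$, then
$$
  \det(d_e,x-\tilde x,\sigma_e-\sigma_{\tilde e})
  =-\det(d_e,x-\tilde x,x'-\tilde x')\ne0 .
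$$
Otherwise, $\det(d_e,d_{\tilde e},x_1-x_2)\ne0$ for $x_1\in\{x,x'\}$ and
$x_2\in\{\tilde x,\tilde x'\}$.

Define the axes as the lines $p_i+\rho x+\R s_e$. Such a line passes within
${\rm const}\cdot\rho^2$ of $p_j+\rho x'$. By the formula for the distance between
two lines, the above determinants show that axes of distinct $e,\tilde e$, lying
along equal or adjacent edges, are at distance at least ${\rm const}\cdot\rho$.
The remaining pairs of edges span skew lines. This gives $r_0$. Finally, (i) and
the last assertion in (iii) hold for small $\nu$ and $\rho$, by compactness.
\end{proof}

\subsection{Folds}

Fix $e\in E_{ij}$ and write $t=p_i+\alpha s_e+w$, with $w\perp s_e$. For some
$K_0$, one has $|w|,|\alpha|\le K_0\rho$ on $P_i$ and $|w|,|\alpha-1|\le K_0\rho$
on $P_j$. In the next lemma $z$ is a scalar.

\begin{lemma}[One fold] \label{lem:fold}
There are $a\in(0,1)$ and $K_4>K_0+r_0$ with the following property. Let
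$\epsilon\in(0,1/8)$, let $\rho$ be small, and put $\gamma=a\rho$ and
$$
  U_e=\{t:\ |w|\le K_4\rho,\ -K_4\rho\le\alpha\le1+K_4\rho\}.
$$
Then there are functions $g_e:\R^3\longrightarrow[0,1]$ and
$F_e:\R^3\times\R\longrightarrow\R$, with Lipschitz constants bounded
independently of $\epsilon$ and $\rho$, such that:

(i) $g_e$ vanishes outside $\ball{[p_i,p_j]}{\nu/3}$, it equals $0$ and $1$ on
the initial and on the final base of the cylinder $U_e$, respectively, and
$\partial_\alpha g_e\le1-\rho$;

(ii) $\varphi_e=F_e-(z-g_e)$ is bounded by $K_4\rho$, and vanishes unless
$t\in\inte U_e$ and $|z-g_e(t)|<K_4\rho$;

(iii) $(\partial_\alpha+\partial_z)F_e\ge\epsilon\gamma$ and
$\partial_zF_e\ge-\epsilon/4$, while $\partial_zF_e\ge3\epsilon/4$ if $t$ is
farther than $r_0\rho/2$ from the axes of $e$;

(iv) for $|z|\le\gamma$, the quantities $F_e(t,z)$ with $t\in P_i$, and
$F_e(t,1+z)$ with $t\in P_j$, do not depend on $t$, have $z$-derivative in
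$[\epsilon,1]$, and equal $z$ if $|z|\le\epsilon\gamma$.
\end{lemma}

\begin{proof}
Let $K_1=K_0+1$ and $G_\pm(\alpha)=\med\{0,(1-\rho)\alpha\pm K_1\rho,1\}$. Then
$G_-=0$ on $P_i$, $G_+=1$ on $P_j$, and $0\le G_+-G_-\le2K_1\rho$. Both functions
are locally constant outside an interval $I=[-K_2\rho,1+K_2\rho]$. Let
$P_i',P_j'$ be the projections of $P_i,P_j$ to the $w$-plane, and put
$$
  \omega_+=\max\Big\{0,1-\frac{\dist{w}{P_j'}}{\nu\rho}\Big\},\qquad
  \omega_-=\min\Big\{\omega_+,\frac{\dist{w}{P_i'}}{\nu\rho}\Big\},
$$
and $g_\pm=(1-\omega_\pm)G_-+\omega_\pm G_+$. The functions $g_-\le g_+$ are
uniformly Lipschitz and $\partial_\alpha g_\pm\le1-\rho$. Moreover $g_-=0$ on
$P_i$ and $g_+=1$ on $P_j$. By Lemma \ref{lem:graph}(iii), they coincide farther
than $r_0\rho/2$ from the axes. Define
$$
  g_e=\min\Big\{g_+,\ \max\big\{0,\,
  2-8\nu^{-1}\big(|w|+|s_e|\max\{0,\alpha-1\}\big)\big\}\Big\}.
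$$

The sets $P_i$ and $P_j-s_e=p_i+\rho(ON+\sigma_e)$ are at distance
${\rm const}\cdot\rho$, by Lemma \ref{lem:graph}(i). So there is a function $\chi$,
with Lipschitz constant ${\rm const}/\rho$, equal to $0$ on
$\ball{P_i}{\gamma|s_e|}$ and to $1$ on $\ball{P_j-s_e}{\gamma|s_e|}$, provided
that $a$ is small. Decrease $a$ so that $3\gamma|s_e||\nabla\chi|\le1/8$. For
$0<r\le\gamma$, let $\phi_r$ be the continuous function equal to $z$ for $z\le r$,
equal to $z-1+3r$ for $z\ge1-r$, and affine in between. Put
$$
  W_r(t,z)=\phi_r(z)-3r\chi(t-zs_e).
$$
Then $(\partial_\alpha+\partial_z)W_r=\phi_r'\ge r$ and
$\partial_zW_r\ge-r/(8\gamma)$. Consequently,
$$
  W=\epsilon\,\med\{z-g_+,W_\gamma,z-g_-\}+(1-\epsilon)W_{\epsilon\gamma}
$$
satisfies (iii). On $P_i\times[-\gamma,\gamma]$ it equals
$\epsilon z+(1-\epsilon)\phi_{\epsilon\gamma}(z)$. On
$P_j\times[1-\gamma,1+\gamma]$ it equals
$\epsilon(z-1)+(1-\epsilon)(\phi_{\epsilon\gamma}(z)-3\epsilon\gamma)$. So $W$
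satisfies (iv) as well.

It remains to localize $W$. With $\zeta=z-g_e(t)$, put
$$
  \delta=\max\Big\{0,K_3\rho-\frac{|\zeta|+|w|+\dist{\alpha}{I}}4\Big\},
  \qquad F_e=\med\{\zeta-\delta,W,\zeta+\delta\}.
$$
One has $\partial_z(\zeta\pm\delta)\ge3/4$. Also
$(\partial_\alpha+\partial_z)(\zeta\pm\delta)\ge3\rho/4$, because
$(\partial_\alpha+\partial_z)\zeta$ is at least $\rho$ everywhere, and at least $1$
for $\alpha\notin I$. Hence $F_e$ satisfies (iii). On the two sets appearing in
(iv), $|W|\le\gamma$ and $|\zeta|\le\gamma+2K_1\rho$, so that $F_e=W$ there if
$K_3$ is large. Assertions (i) and (ii) hold with any
$K_4\ge K_2+4K_3$ exceeding $K_0+r_0$.
\end{proof}

The {\it tube} $R_e$ is the set of points of $U_e$ lying within $r_0\rho$ of an
axis of $e$. The tubes are pairwise disjoint.

Property (iv) is useful only for values of $F_e$ in a window of width comparable
with $\epsilon\gamma$. In order to serve all values, the folds are now replicated.
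Let $q$ be the cardinality of $E$ and let $\varpi=4K_4\rho$. Choose
$v_1,\dots,v_J\in\R^E$ such that every point of $\R^E$ is within
$\epsilon\gamma/10$, in the maximum norm, of one of the lattices
$$
  {\mathcal Z}_b=v_b+\varpi\Z^E,\qquad b=1,\dots,J.
$$
Here $J$ can be taken to depend on $\epsilon$ but not on $\rho$.

Fix $\tau\in\R^3$ outside every plane spanned by two edge vectors, and put
$\tau_b=b\rho\tau$. If $\tau$ is long enough, independently of $J$, then for small
$\rho$ the sets $\bigcup_eU_e+\tau_b$ are pairwise disjoint, and the component of
$\tau$ orthogonal to each $s_e$ is longer than $3K_4$. Given $e$, take a partition
of unity $\omega_1,\dots,\omega_J$ depending only on the coordinate along that
component. Require that $\omega_b=1$ on $U_e+\tau_b$, that
$|\nabla\omega_b|\le1/(K_4\rho)$, and that only consecutive functions overlap.
Define
$$
  \bar g_e(t)=\sum_b\omega_b(t)\,g_e(t-\tau_b),
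$$
$$
  \bar F_e(t,z)=z-\bar g_e(t)
  +\sum_b\sum_{j\in\Z}\varphi_e(t-\tau_b,\,z-v_{b,e}-j\varpi).
$$
The terms of the last sum have disjoint supports. Consecutive translates of $g_e$
differ by at most ${\rm const}\cdot\rho$, so the Lipschitz constants of $\bar g_e$
and $\bar F_e$ are bounded {\it independently of $J$}. As $\omega_b$ does not
depend on $\alpha$, one still has $\partial_\alpha\bar g_e\le1-\rho$. The
inequalities in Lemma \ref{lem:fold}(iii) hold for $\bar F_e$, the last one outside
$\bigcup_b(R_e+\tau_b)$. These unions are disjoint for different $e$.

For $z\in\R^E$, write $\bar g=(\bar g_e)_e$ and
$\bar F(t,z)=(\bar F_e(t,z_e))_e$. For small $\rho$, one has $\bar g=0$ and
$\bar F=z$ when $t\notin N_0$. Let $\one_j\in\R^E$ be the indicator of
$\bigcup_{i<j}E_{ij}$. By Lemma \ref{lem:fold}(iv), for $v\in{\mathcal Z}_b$,
\begin{equation} \label{eq:window}
  \bar F(t,v+\one_i+z)=v+\varsigma_i(z)\quad
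  \hbox{if } t\in P_i+\tau_b \hbox{ and } |z|_\infty\le\gamma .
\end{equation}
Here $\varsigma_i$ acts coordinatewise, with slopes in $[\epsilon,1]$, and it is
the identity on $[-\epsilon\gamma,\epsilon\gamma]^E$.

\subsection{Iteration}

Let $L\ge3$ be a multiple of the order of $O$, and let $m=qL$. Split $z\in\R^m$
into blocks $z^l\in\R^E$, with $l\in\Z/L\Z$. Let $\iota:\R^E\longrightarrow\R^m$
be the inclusion of block $0$, and let $\Pi$ be the shift $(\Pi z)^l=z^{l-1}$. For
$1\le i\le13$, $1\le b\le J$ and $v\in{\mathcal Z}_b$ with
$|v|_\infty\le\frac12\epsilon a\rho^{1-L}$, consider the similarities
$$
  S(t,z)=\big(p_i+\tau_b+\rho Ot,\ \iota(v+\one_i)+\rho\Pi z\big),
  \qquad S^\sharp(y)=\iota v+\rho\Pi y .
$$
When needed, $S$ is written as $S_{i,b,v}$. These finitely many mappings send the
slab $N\times\{|z^{-1}|_\infty\le a\}$ to pairwise disjoint sets. For large $L$,
they send the box
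$$
  Q=N\times\big\{z:\ |z^{-l}|_\infty\le\tfrac34\epsilon a\rho^{1-l},\
  l=1,\dots,L\big\}
$$
into itself. Their attractor is therefore a Cantor set $\Gamma\subseteq Q$.

Let $\chi_1,\chi_2$ be the piecewise affine functions of $|z^{-1}|_\infty$ that
decrease from $1$ to $0$ on $[a/2,a]$ and on $[3\epsilon a/4,\epsilon a]$,
respectively. Define $k_0(t,z)=\iota(\bar F(t,z^0)-z^0)$ and, recursively,
\begin{equation} \label{eq:rec}
  \hat k_j=-\chi_1\,\iota\bar g+\chi_2\,(k_j+\iota\bar g),\qquad
  k_{j+1}=k_0+\rho\sum_S\Pi\,\hat k_j\circ S^{-1}.
\end{equation}
Thus the graph part $\bar g$ is switched on in a wide window, and only the small
remainder is switched on in the narrow one. All the $k_j$ vanish for $t\notin N_0$,
and the terms of the sum have disjoint supports. Hence $k_j$ converges uniformly to
some $k$. By induction,
\begin{equation} \label{eq:blocks}
  |k_j^l|_\infty\le2\rho^l\quad(0\le l<L),\qquad
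  |k_j^0-k_0^0|_\infty\le2\rho^L .
\end{equation}
By (\ref{eq:window}), for $x=(t,z)$ in the slab,
\begin{equation} \label{eq:conj}
  (\Lambda_0+k_{j+1})(Sx)=S^\sharp\big(\hat z+\hat k_j(x)\big),
\end{equation}
where $\hat z$ is $z$ with $z^{-1}$ replaced by
$\rho^{-1}\varsigma_i(\rho z^{-1})$. On $Q$ one has $\hat z=z$ and $\hat k_j=k_j$.
Therefore
\begin{equation} \label{eq:selfsim}
  (\Lambda_0+k)\circ S=S^\sharp\circ(\Lambda_0+k)\quad\hbox{on } Q.
\end{equation}

To describe the derivatives, index the rows and the $z$-columns of a matrix by
pairs $(l,e)$, and call diagonal the entries where the two pairs agree. Let
$u_{l,e}\in\R^3\times\R^m$ have $t$-component $O^ls_e$ and, as its $z$-component,
the basis vector of index $(l,e)$. Let $K\ge1$ be a bound for $|u_{l,e}|$ and for
the Lipschitz constants of $\bar F_e$ and of $z^0_e-\chi_1\bar g_e$.

A matrix is called {\it elementary of level $l$} if its rows have norm at most $K$,
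if its row $(l,e)$ takes a value at least $\epsilon\gamma$ on $u_{l,e}$ for each $e$,
and if it is of one of the following types.

\begin{itemize}
\item[(I)] The rows in block $l$ have diagonal entry $1$, and their other nonzero
entries lie in the $t$-columns or in column block $l-1$. The rows in block $l-1$ are
those of $\Lambda_0$, multiplied by numbers in $[\epsilon,1]$. All other rows are
those of $\Lambda_0$.

\item[(II)] The rows in block $l$ have nonzero entries only in the $t$-columns and on
the diagonal. Their diagonal entries are at least $-\epsilon/4$, and all but at most
one are at least $3\epsilon/4$. All other rows are those of $\Lambda_0$.
\end{itemize}
Now fix
$$
  \epsilon=\frac1{64qK^3},\qquad\theta=\frac{\epsilon^2}{4q}.
$$
A matrix is called an {\it error} if its $t$-columns vanish and, for every $l$ and
$1\le r\le L$, its entries in row block $l+r$ and column block $l$ are bounded in
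modulus by $\theta^r$. Let $\G_1$ be the set of all sums $M+{\mathcal E}$, where $M$
is a convex combination of elementary matrices and ${\mathcal E}$ is an error. This
set is compact and convex, and contains $\Lambda_0$.

\begin{lemma} \label{lem:der}
If $\rho$ is small enough and $L$ is large, $\Lambda_0+k$ is a $\G_1$-mapping.
\end{lemma}

\begin{proof}
Let us prove by induction that $D(\Lambda_0+k_j)(t,z)=M+{\mathcal E}$ almost
everywhere, with the following additional property: for $l=1,\dots,L$, column block
$-l$ of ${\mathcal E}$ vanishes unless
$|z^{-l}|_\infty<\frac34\epsilon a\rho^{1-l}$.

The derivative of $\Lambda_0+k_0$ is of type (II) and level $0$. This settles the case
$j=0$, and also the inductive step outside the images of the slab. At a point $Sx$, by
(\ref{eq:conj}), the derivative is obtained from $D(\hat z+\hat k_j)(x)$ by a change of
coordinates which raises all block indices by one and sends $u_{l,e}$ to $u_{l+1,e}$.

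If $|z^{-1}|_\infty>\epsilon a$, then $\hat k_j=-\chi_1\iota\bar g$, and
$D(\hat z+\hat k_j)$ is of type (I) and level $0$. Otherwise $\hat z=z$, $\chi_1=1$ and
$$
  D(z+\hat k_j)=(1-\chi_2)D(z-\iota\bar g)+\chi_2D(z+k_j)
  +(k_j+\iota\bar g)\otimes\nabla\chi_2 .
$$
The first derivative on the right is of type (I). The last term is concentrated in
column block $-1$. By (\ref{eq:blocks}) and Lemma \ref{lem:fold}(ii), its entries in
row block $r-1$ are bounded by $4(K_4+2)\rho^{r/2}/(\epsilon a)$. For small $\rho$ this
is at most $\theta^r$ for all $r\ge1$. Moreover, this term vanishes unless
$|z^{-1}|_\infty\ge\frac34\epsilon a$, and in that case the error of $D(z+k_j)$ has no
entries in column block $-1$. So the total is again an error.

For $l<L$, the additional property at $Sx$ is inherited from the one for $l+1$ at $x$.
For $l=L$ it holds because block $0$ of $Sx$ has maximum norm at most
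$\frac12\epsilon a\rho^{1-L}+2$. Remark \ref{rem:basic}(ii) completes the proof.
\end{proof}

The next proposition is the analytic core of the construction.

\begin{proposition}[Regularity] \label{pro:reg}
If $L$ is large enough, $\G_1$ is regular.
\end{proposition}

\begin{proof}
Suppose that $\beta^\top(M+{\mathcal E})=0$ with $\beta\ne0$. Fix a representation of
$M$ as a convex combination, and let $\lambda_l$ be the total weight of the matrices of
type (I) and level $l$. Let $B_{l,e}$ be the diagonal entries of $M$. In an elementary
matrix, any two distinct diagonal entries add up to at least $\epsilon/2$, and the same
is then true of $M$. So all $B_{l,e}$ are at least $\epsilon/4$, except possibly for one
index. By cyclic symmetry, one may take this index to be $*=(0,e_*)$. Put
$$
  n_l=\sum_e|\beta_{l,e}|,\qquad n_0'=n_0-|\beta_*|,\qquad
  \Xi_l=\sum_{r\ge0}\epsilon^rn_{l+r}=n_l+\epsilon\,\Xi_{l+1}.
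$$
Column $(l,e)$ of the equation gives
\begin{equation} \label{eq:col}
  |\beta_{l,e}B_{l,e}|\le(K\lambda_{l+1}+\theta)\,\Xi_{l+1}.
\end{equation}

{\it Step 1: going around the cycle.} Let $\mu_l=4qK\lambda_l/\epsilon+2\epsilon$. By
(\ref{eq:col}),
$$
  \Xi_l\le\mu_{l+1}\Xi_{l+1}\quad(1\le l<L),\qquad
  n_0'+\epsilon\,\Xi_1\le\mu_1\Xi_1 .
$$
By the inequality of arithmetic and geometric means, for large $L$,
$$
  \prod_l\mu_l\le\Big(\frac{4qK}{\epsilon L}+2\epsilon\Big)^L\le2^{-L}.
$$
Hence $\mu_1\Xi_1\le2^{-L}\Xi_0$ and $\Xi_0\le|\beta_*|+2^{-L}\Xi_0$. In particular
$\beta_*\ne0$. Normalize $\beta_*=1$. Then $\Xi_0\le2$ and, by using (\ref{eq:col}) for
the index $*$ too,
\begin{equation} \label{eq:tiny}
  \max\{n_0',\ n_1,\ \Xi_1,\ |B_*|\}\le\delta,\qquad\hbox{where }
  \delta=2^{-L}/\epsilon .
\end{equation}

{\it Step 2: the other blocks of $\beta$ are small.} Call critical the elementary
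matrices of type (II) and level $0$, and those of type (I) and level $1$. Let $\lambda$
be the total weight of the remaining ones. Since these have entry $1$ at the diagonal
place $*$, one has $B_*\ge\lambda-\epsilon/4$. So $\lambda\le\epsilon$ for large $L$.

Critical matrices have diagonal entries $1$ outside block $0$. Thus, for $1\le l<L$, it
holds $B_{l,e}\ge1/2$ and $\lambda_{l+1}\le\epsilon$. Now (\ref{eq:col}) yields the
better estimate $\Xi_l\le4qK\epsilon\,\Xi_{l+1}$ for these $l$, whence
\begin{equation} \label{eq:small}
  \sum_{l\ne0}n_l\le2\sum_{r\ge1}(4qK\epsilon)^r\le16qK\epsilon=\frac1{4K^2}.
\end{equation}

{\it Step 3: testing on $u_*$.} Let $M'$ be any elementary matrix. Each of its rows
takes on $u_*$ a value of modulus at most $K^2$. Three cases must be considered.

\begin{itemize}
\item If $M'$ has level $0$, its rows outside block $0$ vanish on $u_*$. So
$\beta^\top M'u_*\ge\epsilon\gamma-K^2n_0'$.

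\item If $M'$ is of type (I) and level $1$, only row $*$ and block $1$ contribute. So
$\beta^\top M'u_*\ge\epsilon-K^2n_1$.

\item Otherwise, row $*$ is that of $\Lambda_0$. By (\ref{eq:small}),
$\beta^\top M'u_*\ge3/4-K^2n_0'$.
\end{itemize}
Finally, $|\beta^\top{\mathcal E}u_*|\le\theta\,\Xi_1$. In view of (\ref{eq:tiny}), one
obtains
$$
  0=\beta^\top(M+{\mathcal E})u_*\ge\epsilon\gamma-(K^2+1)\delta .
$$
As $\epsilon\gamma$ does not depend on $L$, this is false for large $L$.
\end{proof}

Let $f_0=\Lambda_0+\chi_0k$, where $\chi_0$ takes values in $[0,1]$, has compact support,
equals $1$ on $Q$ and has a very small Lipschitz constant. Since $k$ is bounded, $f_0$ is
a $\G_0$-mapping for a regular enlargement $\G_0$ of $\G_1$. Fix a regular polytope $\G$
with $\G_0\subseteq\inte\G$.

\subsection{Linking}

The folds link the small copies of $N$ to each other. The next lemma expresses this in a
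form that applies to approximate solution sets. For $v\in{\mathcal Z}_b$, put
$$
  \Omega=\{(t,z)\in\R^3\times\R^E:\ |\bar F(t,z)-v|_\infty\le\epsilon\gamma\},
$$
$$
  \Omega_i=(P_i+\tau_b)\times\{z:\ |z-v-\one_i|_\infty\le\epsilon\gamma\}.
$$
By (\ref{eq:window}), $\Omega_i\subseteq\Omega$.

\begin{lemma}[Unfolding] \label{lem:link}
Let $\Delta$ be a triangle with vertices $p_i$, $i\in I$, and let $\Delta_i$, $i\in I$, be
three distinct triangles. There exist a continuous mapping
$\Theta:\Omega\longrightarrow\R^3$ and embeddings
$\jmath_i:N\longrightarrow\inte T(\Delta)$, $i\in I$, with disjoint images, such that:

(i) $\Theta(t,z)=t$ if $t\notin N_0$, and $\Theta(t,z)\in N_0$ if $t\in N_0$;

(ii) $\Theta^{-1}(\jmath_i(N))=\Omega_i$, and on $\Omega_i$ it holds
$\Theta(p_i+\tau_b+\rho Ot,z)=\jmath_i(t)$;

(iii) the three curves $\jmath_i(\Delta_i)$ have pairwise nonzero linking numbers and are
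contractible in $T(\Delta)$, and $\bd T(\Delta)$ is $\pi_1$-injective in their complement
in $T(\Delta)$.
\end{lemma}

\begin{proof}
Translate so that $\tau_b=0$ and $v=0$. By Lemma \ref{lem:fold}(ii) and the choice of
$\varpi$, one has $\bar F_e=F_e$ at the points of $\Omega$ lying over $U_e$. Outside the
tubes $R_e$, put $\Theta(t,z)=t$.

Consider a tube $R_e$, with $e\in E_{ij}$. Fix $w$ and a value of $F_e$, and consider the
resulting level curve in the $(\alpha,z_e)$-plane. As
$(\partial_\alpha+\partial_z)F_e\ge\epsilon\gamma$, this curve is parametrized by
$$
  \xi=\alpha-z_e+F_e(t,z_e).
$$
By Lemma \ref{lem:fold}(i) and (ii), it has exactly one point over each end of the tube,
and its part over the tube is the arc $|\xi|\le K_4\rho$. On $\Omega_i$ one has
$\xi=\alpha$, and on $\Omega_j$ one has $\xi=\alpha-1$. In both cases $|\xi|\le K_0\rho$.
Farther than $r_0\rho/2$ from the axes, the curve is also a graph over $\alpha$, so that
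$\alpha$ increases with $\xi$ there.

Choose an increasing homeomorphism
$\Upsilon:[-K_4\rho,K_4\rho]\longrightarrow[-K_4\rho,1+K_4\rho]$ such that, for
$|\xi|\le K_0\rho$, it is $\Upsilon(\xi)=\xi$ if $i\in I$ and $\Upsilon(\xi)=\xi+1$
otherwise. Let $\omega(w)\in[0,1]$ be continuous, equal to $1$ within $3r_0\rho/4$ of the
axes and to $0$ on the lateral boundary of $R_e$. Over $R_e$, let $\Theta$ keep $w$ and
replace $\alpha$ by
$$
  (1-\omega(w))\,\alpha+\omega(w)\,\Upsilon(\xi).
$$
Then $\Theta$ is continuous and satisfies (i). It maps each of the above arcs
homeomorphically onto the corresponding segment of $R_e$.

On each $\Omega_i$ the mapping $\Theta$ depends only on $t$, and this defines the
embeddings $\jmath_i$. They have disjoint images. A point of $\Omega$ sent into
$\jmath_i(N)$ has $t\in P_i$, and if $t\in R_e$ its coordinate $z_e$ lies in the window
defining $\Omega_i$, by injectivity on the arc. All the remaining functions
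$\bar F_{e'}(t,\cdot)$ are strictly increasing, so the remaining coordinates lie in their
windows too. This proves (ii). By the choice of $\Upsilon$, for $i\in I$ the set $P_i$ is
moved only inside tubes along the edges of $\Delta$. Hence
$\jmath_i(N)\subseteq\inte T(\Delta)$.

To prove (iii), deform the curves $p_i+\rho O\Delta_i$, which lie in disjoint small balls,
linearly into the curves $\jmath_i(\Delta_i)$. This takes place in $T(\Delta)$, and the
curves of indices $i<j$ can meet only in the disjoint tubes $R_e$, $e\in E_{ij}$. So their
final linking number is the sum of the numbers obtained by performing the deformation in one
tube at a time.

For a single $e$, the above formula defines a homeomorphism of $\{F_e=0\}$ onto $\R^3$.
Another such homeomorphism is $(t,z_e)\mapsto t-z_es_e$, and the two agree outside a compact
set. The second one sends the two curves to $p_i+\rho O\Delta_i$ and
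$p_i+\rho(O\Delta_j+\sigma_e)$. Therefore, by Lemma \ref{lem:graph}(ii),
$$
  \lk(\jmath_i(\Delta_i),\jmath_j(\Delta_j))
  =\sum_{e\in E_{ij}}\lk(O\Delta_i,O\Delta_j+\sigma_e)\ne0 .
$$

Now lift the deformation to the universal cover of $T(\Delta)$. The lifted curves form a
doubly infinite sequence, and consecutive ones have the linking numbers just computed. A
meridian disc missing the three curves would lift to a disc separating the two ends of this
sequence, and hence separating two consecutive curves. This is impossible, so Remark
\ref{rem:top}(iii) gives the thesis.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sing}}

Up to a final rescaling, $\Uball$ may be replaced by a ball $\ball{0}{R}$. Let $\kappa$ be as
in Proposition \ref{pro:retr} for $\G$. Take $R$ so large that the interior of $\ball{0}{R}$
contains the support of $\chi_0$ and $\ball{Q}{\kappa(1+\max_Q|f_0|)}$. The number $\eta$ is
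chosen last, depending only on the data fixed so far. Let $f$ and $h$ be as in the statement,
and put $X=f^{-1}(0)\cap\inte\ball{0}{R}$.

{\it Step 1: a tree of boxes along $X$.} Let
$$
  V=\Big\{y\in\R^m:\ |y^{-l}|_\infty\le
  \Big(\frac18+\frac l{8L}\Big)\epsilon a\rho^{1-l},\ l=1,\dots,L\Big\}.
$$
Given $y\in V$, there are $b$ and $v\in{\mathcal Z}_b$ with
$|y^0-v|_\infty\le\epsilon\gamma/10$. Then $|v|_\infty\le\frac12\epsilon a\rho^{1-L}$, and
$\rho^{-1}\Pi^{-1}(y-\iota v)$ lies in a fixed compact subset of $\inte V$.

Fix $x_*\in\Gamma$. To each finite word $\bi$ in the letters $1,\dots,13$ let us attach a
composition $S_\bi$ of the similarities, in such a way that
$$
  y_\bi=(S_\bi^\sharp)^{-1}\big(-h(S_\bi x_*)\big)\in V .
$$
Here $S_\bi^\sharp$ is the corresponding composition of the mappings $S^\sharp$. For the empty
word take the identity. Given $S_\bi$, choose $b,v$ for $y_\bi$ as above, and put
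$S_{\bi i}=S_\bi\circ S_{i,b,v}$ for each letter $i$. By hypothesis (ii),
$|\iota v+\rho\Pi y_{\bi i}-y_\bi|\le\eta\,\diam Q$. So $y_{\bi i}\in V$ if $\eta$ is small.

Put $X_\bi=X\cap S_\bi(Q)$. If $S_\bi(t,z)\in X_\bi$, then (\ref{eq:selfsim}) and hypothesis
(ii) give $|f_0(t,z)-y_\bi|\le\eta\,\diam Q$. By (\ref{eq:blocks}), for large $L$ and small
$\eta$,
$$
  |\bar F(t,z^0)-v|_\infty\le\epsilon\gamma/2 .
$$
Hence $(t,z^0)$ belongs to the set $\Omega$ attached to $b,v$. Together with
(\ref{eq:window}), the same inequality shows that
\begin{equation} \label{eq:child}
  (t,z^0)\in\Omega_i\quad\Longleftrightarrow\quad S_\bi(t,z)\in X_{\bi i}.
\end{equation}
Also, by (\ref{eq:blocks}), all points $(t,z)\in X$ with $t\in N$ belong to $Q$.

{\it Step 2: test discs.} For each edge of $Y$, take the flat disc $D$ of radius $3\nu/4$
centred at its midpoint and orthogonal to it. Its boundary circle lies in
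$\inte N\setminus N_0$, where $k$ vanishes. For each letter $i$, consider the disc
$S_i(D\times\{y_i\})\subseteq Q$. On its boundary $|f|\le\eta\,\diam Q$. Apply to these
finitely many discs the mapping ${\mathcal R}$ of Proposition \ref{pro:retr}. This gives a
family of singular discs in $X$.

Call a {\it test family} any sufficiently close approximation of this family in $X$. For small
$\eta$, the boundary of the disc labelled $(i,D)$ in a test family lies in $X_i$. Moreover,
the $t$-component of its image under $S_i^{-1}$ is homotopic to the boundary circle of $D$
within $N\setminus N_0$.

{\it Step 3: a counting argument.} Suppose that $X$ is a manifold. By Proposition
\ref{pro:resol} and Remark \ref{rem:top}(i), it has dimension $3$. By Remark
\ref{rem:top}(ii), there are four test families whose images have no common point. So, for some
$d\ge1$, no set $X_\bi$ with $\bi$ of length $d$ meets all four images.

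Given one of the families, call a word of length $d$ {\it free} if $X_\bi$ misses its image.
Call a shorter word free if at least four of its thirteen extensions by one letter are free. If
a shorter word is free for none of the four families, then at most twelve of its extensions are
free for some family, so one extension is again free for none. As this cannot continue up to
length $d$, the empty word is free for one of the families. Fix that family.

Select the empty word. Having selected a free word $\bi$ of length less than $d$, choose a
triangle $\Delta_\bi$ whose vertices correspond to free extensions of $\bi$, and select these
three extensions. For selected words of length $d$, any triangle is allowed. In all cases at
least four triangles are available. So the three selected extensions of a word can be given
distinct triangles.

{\it Step 4: the contradiction.} Let us construct continuous mappings
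$\Phi_j:X\longrightarrow\R^3$, $0\le j\le d$, and, for the selected words $\bi$ of length $j$,
embeddings $\jmath_\bi:N\longrightarrow\R^3$ with disjoint images, such that
\begin{equation} \label{eq:model}
  \Phi_j^{-1}(\jmath_\bi(N))=X_\bi,\qquad
  \Phi_j(S_\bi(t,z))=\jmath_\bi(t)\ \hbox{ on } X_\bi .
\end{equation}
Start with $\Phi_0(t,z)=t$ and the inclusion of $N$. Given a selected $\bi$ of length $j<d$,
apply Lemma \ref{lem:link} to $\Delta_\bi$ and the three triangles $\Delta_{\bi i}$. With the
mappings $\Theta$ and $\jmath_i$ that it provides, put
$$
  \Phi_{j+1}(S_\bi(t,z))=\jmath_\bi(\Theta(t,z^0))\ \hbox{ on } X_\bi,
  \qquad\jmath_{\bi i}=\jmath_\bi\circ\jmath_i .
$$
Elsewhere let $\Phi_{j+1}=\Phi_j$. Continuity follows from Lemma \ref{lem:link}(i), while
(\ref{eq:model}) follows from Lemma \ref{lem:link}(ii) and (\ref{eq:child}).

Let $A_j$ be the link formed by the curves $\jmath_\bi(\Delta_\bi)$, with $\bi$ selected of length
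$j$. Let $W_j$ be the complement of the interiors of the solid tori $\jmath_\bi(T(\Delta_\bi))$.
It is a deformation retract of $\R^3\setminus A_j$.

The linking number of two contractible curves in a solid torus is preserved, up to sign, by every
embedding of that torus. So, by Lemma \ref{lem:link}(iii), for $j\ge1$ each component of $A_j$
links another one. It follows that every boundary torus of $W_j$ is injective on first homology,
and hence $\pi_1$-injective in $W_j$. By Lemma \ref{lem:link}(iii) and Remark \ref{rem:top}(iv),
$W_j$ is then $\pi_1$-injective in $\R^3\setminus A_{j+1}$. By induction, $W_1$ is
$\pi_1$-injective in $\R^3\setminus A_d$.

Now take a selected letter $i$ and a disc $D$ crossing an edge of $\Delta_i$. Let $\mu$ be the
boundary of the test disc labelled $(i,D)$. By Step 2, $\Phi_d(\mu)=\Phi_1(\mu)$ is a loop in
$W_1$ that has linking number $\pm1$ with $\jmath_i(\Delta_i)$. So it is not contractible in
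$\R^3\setminus A_d$. On the other hand, the selected words of length $d$ are free. Thus, by
(\ref{eq:model}), $\Phi_d$ maps the whole test disc into $\R^3\setminus A_d$. This contradiction
completes the proof. \qed

\section{Applications to perturbed constraint systems} \label{Sect4}

Throughout this section, $m$, $\G_0$, $\G$, $f_0$, $\Gamma$ and $\eta$ are those of Theorem
\ref{thm:sing}.

\begin{remark} \label{rem:copy}
Let us say that a mapping $g$ {\it contains a copy} in $\ball{\bar x}{r}$, with central value
$\bar y$, if $g(\bar x+rx)=\bar y+rf_0(x)$ for $x\in\Uball$. The Cantor set of the copy is
$\bar x+r\Gamma$. Suppose that $f+h$ is a $\G$-mapping, that $h$ has Lipschitz constant at most
$\eta/2$, and that
$$
  |f-g|\le\frac\eta2\,\dist{\cdot}{\bar x+r\Gamma},\qquad
  |\bar y+h(\bar x)-y|\le\frac{\eta r}2 .
$$
Then, by Theorem \ref{thm:sing}, $(f+h)^{-1}(y)\cap\inte\ball{\bar x}{r}$ is not a manifold.
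\end{remark}

The main result of the paper can now be stated.

\begin{theorem}[Failure of the generic regular value theorem] \label{thm:main}
There exist an integer $m$, a polytope $\G$ of surjective linear mappings from $\R^{m+3}$ to
$\R^m$, a $\G$-mapping $f$ and $\eta_0>0$ such that:

(i) for every $y\in\R^m$, the set $f^{-1}(y)$ is nonempty and none of its nonempty relatively open
subsets is a manifold;

(ii) for every $y\in\R^m$ and every $h:\R^{m+3}\longrightarrow\R^m$ with Lipschitz constant at most
$\eta_0$, the set $(f+h)^{-1}(y)$ is not a manifold.
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $\ball{\G_0}{2\delta}\subseteq\G$. Let $\kappa$ and $\ell$ be the constants
attached to $\G$ in Section \ref{Sect2}.

Take a lattice in $\R^m$ having a point within $\eta/4$ of every vector, and split it into finitely
many $3$-separated classes. Assign to each class a point of $\R^3$, these points being
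$3$-separated. For each lattice point $z$, with assigned point $t$, modify $\Lambda_0$ so that it
contains a copy in $\ball{(t,z)}{1}$ with central value $z$. The balls are disjoint, so the result
is a $\G_0$-mapping $f_1$.

Suppose that $f_j$ has been constructed, with derivatives in $\ball{\G_0}{(1-2^{1-j})\delta}$. Let
$\Gamma_j$ be the union of the Cantor sets of all copies inserted so far. This is a locally finite
disjoint union, so $\Gamma_j$ is closed and contains no nonconstant path.

By Proposition \ref{pro:resol}, all level sets of $f_j$ are path connected and unbounded. Hence each
$x\in\ball{0}{j}$ has a point $x'\notin\Gamma_j$ on its level set, with $|x'-x|<1/j$. Choose
$\varrho<1/(3j)$ such that $\ball{x'}{3\varrho}$ misses $\Gamma_j$. By Proposition \ref{pro:retr},
every value in $D=\ball{f_j(x)}{\varrho/\kappa}$ is attained in $\ball{x'}{\varrho}$. By
compactness, there are finitely many such triples $(x',\varrho,D)$ and a number $\delta_j>0$ with the
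following property: for every $x\in\ball{0}{j}$, one of the triples satisfies
\begin{equation} \label{eq:cover}
  \ball{x'}{3\varrho}\subseteq\ball{x}{3/j},\qquad
  \ball{f_j(x)}{\delta_j}\subseteq D .
\end{equation}

Let $\vartheta$ be given by Lemma \ref{lem:flat}(i) for the tolerance $2^{-j}\delta$, and let $r>0$ be
small. In each $D$ take a maximal $(\eta\vartheta r/2)$-separated set. For each of its elements
$\bar y$, let us choose $\bar x\in f_j^{-1}(\bar y)\cap\ball{x'}{2\varrho}$, in such a way that all
the balls $\ball{\bar x}{r}$ are disjoint. This can be done one point at a time. Indeed,
$f_j^{-1}(\bar y)\cap\ball{x'}{2\varrho}$ contains a path of diameter at least $\varrho$. A previously
chosen point within $2r$ of that path has its value within $2\ell r$ of $\bar y$, so the number of such
points is bounded independently of $r$. For small $r$, the balls of radius $2r$ around them cannot cover
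the path.

In each $\ball{\bar x}{r}$ apply Lemma \ref{lem:flat}(i) with $\Lambda=\Lambda_0$, and then insert a copy
in $\ball{\bar x}{\vartheta r}$ with central value $\bar y$. Call $f_{j+1}$ the resulting mapping. The
change is of order $r$ and is supported at a fixed positive distance from $\Gamma_j$. So $r$ can be chosen
such that
$$
  |f_{j+1}-f_j|\le2^{-j-1}\min\{\delta_1,\dots,\delta_j,\
  \eta\,\dist{\cdot}{\Gamma_j}\}.
$$
The sequence converges uniformly to a $\ball{\G_0}{\delta}$-mapping $f$, and
\begin{equation} \label{eq:tail}
  |f-f_j|\le\min\Big\{\delta_j,\ \frac\eta2\,\dist{\cdot}{\Gamma_j}\Big\},
  \quad\forall j .
\end{equation}

(i) Nonemptiness follows from Proposition \ref{pro:retr}. Let $f(x)=y$ and $j\ge|x|$. By (\ref{eq:cover})
and (\ref{eq:tail}), $y$ belongs to a set $D$ whose copies lie in $\ball{x}{3/j}$. One of these copies has
its central value within $\eta\vartheta r/2$ of $y$. By Remark \ref{rem:copy}, applied with $g=f_{j+1}$ and
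$h=0$, a relatively open subset of $f^{-1}(y)$ contained in $\ball{x}{3/j}$ is not a manifold. As $j$ is
arbitrary, no neighbourhood of $x$ in $f^{-1}(y)$ is a manifold.

(ii) Take $\eta_0<\min\{1,\delta,\eta/2\}$, so that $f+h$ is a $\G$-mapping. By the contraction principle,
there is $\bar z$ with $\bar z+h(0,\bar z)=y$. Let $z$ be a lattice point within $\eta/4$ of $\bar z$, with
assigned point $t$. Since $t$ ranges over a finite set,
$$
  |z+h(t,z)-y|\le\frac\eta4+\eta_0\Big(|t|+\frac\eta4\Big)\le\frac\eta2
$$
if $\eta_0$ is small enough. It remains to apply Remark \ref{rem:copy} with $g=f_1$.
\end{proof}

By Proposition \ref{pro:retr}, all the systems occurring in Theorem \ref{thm:main} satisfy a global error
bound with the same constant. By Proposition \ref{pro:resol}, the difference $3$ between the number of
unknowns and the number of equations is the least possible.

For smooth constraints with compact feasible region, the Mangasarian--Fromovitz condition makes the
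topological type of that region stable under perturbations \cite{GuJoRu86}. The last result measures how
far regular Lipschitz systems are from such a behaviour. For a mapping $f$, put
$$
  {\rm Exc}(f)=\{y\in\R^m:\ f^{-1}(y)\hbox{ is not a manifold}\}.
$$

\begin{theorem}[Exceptional right-hand sides] \label{thm:Fsigma}
Let $m$ and $\G\subseteq\Lin(\R^{m+3};\R^m)$ be as in Theorem \ref{thm:sing}. For a set $D\subseteq\R^m$, the
following assertions are equivalent:

(i) $D={\rm Exc}(f)$ for some $\G$-mapping $f$;

(ii) $D$ is an $F_\sigma$ set.

\noindent In this case, $f$ can be chosen so that $f^{-1}(y)$ is a smooth submanifold for every $y\notin D$.
\end{theorem}

\begin{proof}
Let $f$ be a $\G$-mapping. Being proper, the mapping $\Phi$ of Proposition \ref{pro:resol} extends to a
continuous family of mappings $\Phi_y$ from the $3$-sphere onto the one-point compactifications of the sets
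$f^{-1}(y)$, all regarded inside the $(m+3)$-sphere. By Remark \ref{rem:top}(v), $f^{-1}(y)$ is a manifold
if and only if $\Phi_y$ is a uniform limit of homeomorphisms onto its image. By Remark \ref{rem:top}(vi), this
means that for every $j$ there is a homeomorphism $\psi$ of the $3$-sphere with two properties:
$\Phi_y\circ\psi$ is at distance less than $1/j$ from $\Phi_y$, and $\Phi_y(\xi)\ne\Phi_y(\xi')$ whenever
$\psi(\xi)$ and $\psi(\xi')$ are at distance at least $1/j$. For fixed $j$ and $\psi$, both conditions are open
in $y$, by compactness. Hence the complement of ${\rm Exc}(f)$ is a $G_\delta$ set.

Conversely, let $D$ be an $F_\sigma$ set. If it is empty, take $f=\Lambda_0$. Otherwise write
$D=\bigcup_jD_j$, with $D_j$ nonempty, compact and of diameter at most $\eta/2$. Choose $z_j\in D_j$ and a
$3$-separated sequence $(t_j)$ in $\R^3$. Let $g$ be obtained from $\Lambda_0$ by inserting a copy in each
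$B_j=\ball{(t_j,z_j)}{1}$, with central value $z_j$. The set
$$
  A=\bigcup_j\big(g^{-1}(D_j)\cap B_j\big)
$$
is closed. Apply Lemma \ref{lem:flat}(ii) to $g$, with $\omega(x)=\dist{g(x)}{D_j}$ on $B_j\setminus A$ and
$\omega=1$ elsewhere, so as to obtain a $\G$-mapping $f$.

If $y\in D_j$, then $f^{-1}(y)\cap B_j=g^{-1}(y)\cap B_j$, so $y\in{\rm Exc}(f)$ by Remark \ref{rem:copy}. If
$y\notin D$, then $f^{-1}(y)$ misses $A$, and outside $A$ the mapping $f$ is a smooth submersion. This
completes the proof.
\end{proof}

\begin{remark}
The construction relies on the fact that, in dimension $3$, a disc can be obstructed by folds placed along
segments. It does not carry over to $n-m\ge4$ by adding idle variables, because the product of a non-manifold
with a line may well be a manifold, as happens for the dogbone space (see \cite{Dave86}). The value of $m$
produced by the proof is very large, and the argument says nothing about systems with few equations, for
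instance with $m=2$.
\end{remark}

\end{document}
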